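# Size versus Strength in Clique Formulations: Bipartite Stable Set Polytopes of Nearly Quadratic Extension Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum clique problem on $n$ vertices has a weak formulation with $n$ constraints and a stronger edge formulation with up to order $n^2$ constraints. Balasundaram, Butenko, Hicks and Sachdeva asked whether the advantages of the two can be combined. We show that in the worst case they cannot, when the formulation may depend on the graph but not on the vertex weights. For every $\eta>0$ there are graphs on which every linear relaxation with at most $n^{2-\eta}$ inequalities, and any number of auxiliary variables, is weaker than the edge formulation by a factor $2-o(1)$ for some weights. The unit cube already achieves the factor 2. The graphs have bipartite complements, so the largest extension complexity of a bipartite stable set polytope is $n^{2-o(1)}$. The best published lower bound we know of is $\Omega(n\log n)$.

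More generally, fix $1\le j<t$. On graphs of independence number at most $t$, $O(n^j)$ inequalities approximate the maximal independent set formulation within a factor $t/j$. We prove that in the worst case $n^{j+1-\eta}$ inequalities do no better than $t/j-o(1)$. The lower bounds extend to the independent set inequalities for $k$-plexes, for every fixed $k$.

*keywords:* maximum clique problem; maximum $k$-plex problem; extended formulations; stable set polytope

## 1 Introduction

Cliques are the classical model of cohesive subgroups in a network [Luce and Perry, 1949]. The $k$-plexes of Seidman and Foster [1978] relax this model by allowing each member up to $k-1$ non-neighbors in the group. Large subgroups of either kind are often found by integer programming, where the choice of formulation involves a trade-off. A small linear relaxation is solved quickly, while a large one may give better bounds.

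Balasundaram et al. [2006] met this trade-off in their study of the maximum $k$-plex problem. For cliques, their model has only $n$ constraints, obtained by aggregating those of the classical edge formulation. Neither model dominated the other in their experiments, and they proposed looking for a mixture with the advantages of both.

A closely related question is open in the theory of extended formulations. For stable sets in a bipartite graph, the edge formulation describes the convex hull exactly. How many inequalities are needed if auxiliary variables are allowed? Aprile et al. [2017] showed that the worst-case answer lies between $\Omega(n\log n)$ and $O(n^2/\log n)$.

This paper shows that the answer is $n^{2-o(1)}$, and that this many inequalities are needed even to improve on the unit cube by a constant factor. The same happens for larger independent set inequalities. Listing those on at most $j$ vertices takes $O(n^j)$ constraints. On graphs of bounded independence number, improving on this list by a constant factor in the worst case takes $n^{j+1-o(1)}$ constraints.

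The results concern linear relaxations that may depend arbitrarily on the graph but must serve all vertex weights. Some such restriction is necessary, since for one fixed objective an optimal basis reproduces any linear programming bound with $n$ constraints. The bounds are asymptotic, and the hard graphs are dense and come from a random construction.

**Organization.** Section 2 gives definitions and reviews earlier work. Section 3 states and proves the main theorem. Section 4 derives its consequences for clique and stable set polytopes, and Section 5 treats $k$-plexes. Section 6 lists open problems.

## 2 Definitions, Notations, and Background

Let $G=(V,E)$ be a simple graph on $n$ vertices, with complement $\bar G$. Write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and put $\bar d_v=|V\setminus N[v]|$. For $x\in\mathbb R^V$ and $I\subseteq V$, let $x(I)=\sum_{v\in I}x_v$.

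A set $S\subseteq V$ is a *$k$-plex* if each of its vertices has at least $|S|-k$ neighbors in $S$. The convex hull of the incidence vectors of $k$-plexes is denoted by $P_k(G)$. Thus $P_1(G)$ is the clique polytope of $G$, which is also the stable set polytope $\mathrm{STAB}(\bar G)$.

Balasundaram et al. [2006] compare three systems describing cliques in binary variables:

$$x(V\setminus N[v])\le \bar d_v(1-x_v)\quad\text{for all }v\in V,\tag{1}$$

$$x_u+x_v\le 1\quad\text{for all distinct nonadjacent }u,v,\tag{2}$$

$$x(I)\le 1\quad\text{for all maximal independent sets }I.\tag{3}$$

These are the *1-plex formulation*, the *edge formulation* and the *MIS formulation*. Each has a linear relaxation at least as strong as the one before it.

**Definition 1** *A relaxation of size $R$ of a polytope $P\subseteq\mathbb R^V$ is a set*
$$\{x:\ \exists y\ \text{ with }\ Ax+A'y\le b,\ \ Dx+D'y=d\}$$
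*that contains $P$, where the first system has $R$ rows. The extension complexity $\mathrm{xc}(P)$ is the least size of a relaxation equal to $P$.*

There is no restriction on the coefficients, or on the number of equations and auxiliary variables. In particular, the continuous relaxation of any mixed integer linear formulation is a relaxation in this sense. We use the following standard part of the factorization theorem [Yannakakis, 1991; Braun et al., 2015].

**Lemma 1** *Given a relaxation of $P_1(G)$ of size $R$, there are at most $R+1$ functions $f_m$ from the cliques of $G$ to $[0,1]$ with the following property. If $x(I)\le\alpha$ is valid for the relaxation, then there are coefficients $a_m\in[0,\alpha]$ such that*
$$\alpha-|S\cap I|=\sum_m a_mf_m(S)\quad\text{for every clique }S.$$

PROOF. For each clique $S$, fix a feasible lift $(x^S,y^S)$ of its incidence vector. Let $f_m(S)$ be the slack of the $m$-th inequality at this lift, and let $f_0=1$. Discard the functions that vanish identically and scale the others to have maximum 1. Farkas' lemma gives the identity with $a_m\ge0$. Evaluating it at a clique where $f_m=1$ gives $a_m\le\alpha$. $\square$

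The work closest to ours is that of Aprile et al. [2017]. Their upper bound rests on biclique covers, following Fiorini et al. [2013]. Their lower bound is a rectangle covering argument for projective planes.

Much larger lower bounds are known for describing the clique polytope of a general graph [Fiorini et al., 2015; Göös et al., 2018] and for approximating it [Bazzi et al., 2019]. Yannakakis [1991] showed that size $n^{O(\log n)}$ suffices to imply all of (3). By a result of Göös [2015], polynomial size does not suffice when the independence number is unbounded. These results do not determine the cost of implying (2), or the inequalities (3) of a fixed cardinality.

Our proof draws on several earlier ideas. Comparing a distribution with a planted version of it is the corruption method of Razborov [1992], applied to approximate formulations by Braun et al. [2015]. Assigning a small exceptional set to each slack function, and then choosing an objective that avoids these sets, follows Chan et al. [2016]. Subspace intersection is a known hard problem in communication complexity [Miltersen et al., 1998; Sherstov and Storozhenko, 2024]. Splitting a function by the size of its Fourier coefficients is standard in additive combinatorics. The proof below does not rely on any theorem from these sources.

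## 3 Formulation Complexity

This section proves the following result.

**Theorem 1** *For every integer $t\ge2$ there is a constant $C$ with the following property. Let $n\ge t$ and $1/n\le\varepsilon\le1/2$, and put*
$$\Lambda=\exp\!\big(C(\log n)^{2/3}(\log(1/\varepsilon))^{1/3}\big).$$
*Then there is an $n$-vertex graph $G$, whose vertex set is a union of $t$ cliques, such that:*

1. *$G$ has at least $n^t/\Lambda$ independent sets of size $t$.*
2. *For every $j\in\{1,\dots,t-1\}$ and every relaxation of $P_1(G)$ of size $R$, the inequality*
$$x(I)\le(1-\varepsilon)\,t/j$$
*is valid for at most $(R+1)\,\Lambda\,n^{t-j-1}$ of these independent sets $I$.*

The vertices of $G$ will be small subspaces over a finite field, and non-adjacency will be an orthogonality relation. A random clique consists of the vertices that meet a large random subspace outside one of its hyperplanes. Planting an intersection between a vertex and the large subspace almost forces that vertex into the clique. We show that, for any given slack function, only a few vertices can noticeably lower its mean by being planted.

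### 3.1 Construction of the Graphs

Choose a prime $q$ with $5t/\varepsilon<q\le20t/\varepsilon$, and let $\mathbb F=\mathbb F_q$. Let $r$ be the least multiple of 4 with $r\ge256t$ and $q^{r^3/(256t)}\ge n^t$. Put

$$\ell=r^2,\qquad Q=q^\ell,\qquad K=Q^{1/(32t)},\qquad \delta=Q^{-r/(128t)}.$$

These choices give

$$\delta\le Q^{-2},\qquad n^t\delta\le Q^{-1},\qquad 2q^r\le K^{1/2},\qquad K\le Q^{1/64},\qquad (r+2)q^{r+1}\le Q.\tag{4}$$

With constants depending only on $t$, we have $r=O(1+(\log n/\log q)^{1/3})$ and $\log q=O(\log(1/\varepsilon))=O(\log n)$. Since $\log Q=r^2\log q$, we may choose $C$ so that

$$Q^{3t^2}\le\Lambda.\tag{5}$$

Let $W=(\mathbb F^{2\ell})^t$, so that $|W|=Q^{2t}$. Split $n$ vertices into parts $V_1,\dots,V_t$, each of size at least $n/(2t)$. Give each vertex $u$ a linear map $U_u:\mathbb F^r\to W$, written as $t$ stacked blocks $U_{u,1},\dots,U_{u,t}$ of size $2\ell\times r$.

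Each part is a clique of $G$. For $u\in V_i$ and $v\in V_{i'}$ with $i\ne i'$,

$$u\text{ and }v\text{ are nonadjacent}\iff U_{u,i'}^{\top}U_{v,i}=0.\tag{6}$$

Say that a set $X\subseteq W$ *absorbs* $u$ if $U_uc\in X$ for at least $q^{r/2}$ nonzero vectors $c\in\mathbb F^r$.

**Lemma 2** *The maps $U_u$ can be chosen so that:*

1. *$G$ has at least $n^tQ^{-t^2}$ independent sets of size $t$.*
2. *Every $X\subseteq W$ with $|X|\le2|W|/K$ absorbs fewer than $|W|$ vertices.*

PROOF. Choose the maps independently and uniformly at random. Fix $X$ as in the second statement. If $X$ absorbs $u$, then $U_u$ sends some $r/2$ linearly independent vectors into $X$. By a union bound and (4), this has probability at most
$$(2q^r/K)^{r/2}\le K^{-r/4}=\delta.$$
There are at most $2^{|W|}$ sets $X$. The second statement therefore fails with probability at most
$$2^{|W|}(n\delta)^{|W|}\le(2/Q)^{|W|}.$$

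Now fix one vertex in each part. For each pair of them, the equation in (6) holds with probability at least $q^{-r^2}=1/Q$. Indeed, once one block is fixed, it consists of $r^2$ homogeneous linear equations in the other. Different pairs use different blocks. Hence the expected fraction of these transversals that are independent is at least $\gamma=Q^{-t(t-1)/2}$.

This fraction is at most 1, and $(2/Q)^{|W|}\le\gamma/2$. So some outcome satisfies the second statement and has fraction at least $\gamma/2$. It has at least $(n/2t)^t\gamma/2\ge n^tQ^{-t^2}$ independent sets of size $t$. $\square$

We fix such a choice for the rest of the section.

### 3.2 Sampling by Random Subspaces

Let $\chi$ be a nontrivial additive character of $\mathbb F$. For $g:W\to\mathbb R$, define $\hat g(\xi)=\mathbb E_{w\in W}\,g(w)\chi(-\xi^\top w)$. Put $\theta=2q^{-r/2}$.

The next lemma concerns a bounded density whose Fourier coefficients are almost nonnegative. Its average over a random subspace is very unlikely to be much below 1.

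**Lemma 3** *Let $g:W\to[0,K]$ satisfy $1-\theta\le\mathbb Eg\le1$ and $\operatorname{Re}\hat g(\xi)\ge-\theta$ for all $\xi$. If $B:\mathbb F^\ell\to W$ is a uniformly random linear map, then*
$$\Pr_B\Big[\,\mathbb E_{z\in\mathbb F^\ell}\,g(Bz)<1-2/q\,\Big]\le\delta/2.$$

PROOF. Let $\Xi=\{\xi:|\hat g(\xi)|>Q^{-1/4}\}$. This set contains 0 and is closed under negation. Write $g=g_1+h$, where
$$g_1(w)=\sum_{\xi\in\Xi}\hat g(\xi)\chi(\xi^\top w).$$
Both $g_1$ and $h$ are real. Parseval's identity gives $\sum_\xi|\hat g(\xi)|^2=\mathbb Eg^2\le K$. Consequently $|\Xi|\le KQ^{1/2}\le Q^{3/5}$, and

$$\max|h|\le K+KQ^{1/4}\le Q^{2/5},\qquad \mathbb E|h|\le K^{1/2},\qquad \max|\hat h|\le Q^{-1/4}.\tag{7}$$

*The large coefficients.* We have
$$\mathbb E_z\,g_1(Bz)=\sum_{\xi\in\Xi,\ B^\top\xi=0}\hat g(\xi).$$
Any $r/4$ linearly independent vectors all lie in $\ker B^\top$ with probability $Q^{-r/4}$. Thus, except with probability $(|\Xi|/Q)^{r/4}\le Q^{-r/10}$, the sum has at most $q^{r/4}$ terms. The term $\xi=0$ is at least $1-\theta$, and every other term has real part at least $-\theta$. In this case,

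$$\mathbb E_z\,g_1(Bz)\ge1-\theta q^{r/4}\ge1-1/q.\tag{8}$$

*The small coefficients.* Let $Z=\mathbb E_z\,h(Bz)$. Then
$$\mathbb E_BZ^r=\mathbb E_{z_1,\dots,z_r}J,\qquad\text{where }J=\mathbb E_B\prod_{a=1}^rh(Bz_a)$$
and $z_1,\dots,z_r$ are independent and uniform in $\mathbb F^\ell$. Let $\rho$ be the dimension of the space of relations
$$\mathcal D=\Big\{d\in\mathbb F^r:\sum_ad_az_a=0\Big\}.$$
A given list of $\rho$ independent relations holds with probability $Q^{-\rho}$. Hence each value of $\rho$ has probability at most $(q^r/Q)^\rho\le Q^{-9\rho/10}$.

We bound $J$ in two ways. First, some $r-\rho$ of the $z_a$ are linearly independent, and their images under $B$ are independent and uniform in $W$. Bounding the other $\rho$ factors by $\max|h|$ and using (7) gives

$$|J|\le Q^{2\rho/5}K^{r/2}=Q^{2\rho/5+r/(64t)}.\tag{9}$$

Second, expanding each factor in characters gives
$$J=\sum_{\xi_1,\dots,\xi_r:\ \sum_a\xi_az_a^\top=0}\ \prod_{a=1}^r\hat h(\xi_a).$$
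The condition says that each of the $2\ell t$ rows of the matrix $(\xi_1,\dots,\xi_r)$ lies in $\mathcal D$. There are therefore $Q^{2t\rho}$ terms, and

$$|J|\le Q^{2t\rho-r/4}.\tag{10}$$

If $\rho\ge r/(16t)$, then by (9) this value of $\rho$ contributes at most $Q^{-\rho/2+r/(64t)}\le Q^{-r/(64t)}=\delta^2$ to the moment. If $\rho<r/(16t)$, then by (10) it contributes at most $Q^{-r/8}\le\delta^2$. Thus $\mathbb EZ^r\le(r+1)\delta^2$. Since $r$ is even, Markov's inequality gives
$$\Pr[\,|Z|>1/q\,]\le(r+1)q^r\delta^2.$$

Together with (8), this shows that the probability in the lemma is at most
$$Q^{-r/10}+(r+1)q^r\delta^2\le(r+2)q^r\delta^2\le\delta/2,$$
where the last step uses (4). $\square$

### 3.3 A Random Clique

Let $e_1,\dots,e_{2\ell}$ be the unit vectors of $\mathbb F^{2\ell}$, and define the $2\ell\times\ell$ matrices
$$M=(e_1,e_2,\dots,e_\ell),\qquad M'=(e_1,e_{\ell+1},\dots,e_{2\ell-1}).$$
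For each pair $i<i'$, independently choose a uniformly random invertible $2\ell\times2\ell$ matrix $T$. Put $B_{i,i'}=TM$ and $B_{i',i}=(T^{-1})^\top M'$. Writing $z^{(1)}$ for the first coordinate of $z$, we have

$$(B_{i,i'}z)^\top(B_{i',i}\tilde z)=z^{(1)}\tilde z^{(1)}\qquad\text{for all }z,\tilde z\in\mathbb F^\ell.\tag{11}$$

Let each $B_{i,i}$ be an independent, uniformly random $2\ell\times\ell$ matrix of rank $\ell$. Stack $B_{i,1},\dots,B_{i,t}$ to form a map $B_i:\mathbb F^\ell\to W$.

For fixed $i$, the $t$ blocks of $B_i$ are independent and uniform among matrices of rank $\ell$. Thus $B_i$ is a uniformly random linear map conditioned on all its blocks having full rank. That event has probability at least $1-t/Q\ge1/2$. So Lemma 3 holds for $B_i$ with $\delta$ in place of $\delta/2$.

Define the random set
$$S=\bigcup_{i=1}^t\big\{u\in V_i:\ U_uc=B_iz\text{ for some }c\in\mathbb F^r\text{ and some }z\in\mathbb F^\ell\text{ with }z^{(1)}\ne0\big\}.$$
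For $u\in V_i$, define the nonnegative random variable
$$\varphi_u=|W|\cdot\Pr_{c,z}\big[\,U_uc=B_iz\ne0\,\big],$$
where $c$ is uniform in $\mathbb F^r\setminus\{0\}$ and $z$ is uniform in $\mathbb F^\ell$. Weighting by $\varphi_u$ plants an intersection between the images of $U_u$ and $B_i$.

**Lemma 4** *The set $S$ is always a clique of $G$. For every vertex $u$,*
$$\Pr[u\in S]\le1/q,\qquad \mathbb E\varphi_u\le1,\qquad \mathbb E[\varphi_u\mathbf 1_{u\notin S}]\le1/q.$$

PROOF. Let $u\in S\cap V_i$ and $v\in S\cap V_{i'}$ with $i\ne i'$, witnessed by $(c,z)$ and $(\tilde c,\tilde z)$. By (11),
$$c^\top U_{u,i'}^\top U_{v,i}\,\tilde c=z^{(1)}\tilde z^{(1)}\ne0,$$
so $u$ and $v$ are adjacent by (6). Each part is a clique, so $S$ is a clique.

For $z\ne0$, the vector $B_iz$ is uniform among the $(Q^2-1)^t$ vectors of $W$ with no zero block. A union bound over $c$ and $z$ gives $\Pr[u\in S]\le q^rQ/(Q^2-1)\le1/q$. Also,
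$$\mathbb E\varphi_u\le\frac{Q^{2t}(1-1/Q)}{(Q^2-1)^t}\le\frac{1-1/Q}{1-t/Q^2}\le1.$$

Every nonzero $z$ contributes equally to $\mathbb E\varphi_u$. When $u\notin S$, only vectors with $z^{(1)}=0$ contribute to $\varphi_u$. These form a fraction $(Q/q-1)/(Q-1)\le1/q$ of the nonzero vectors, which proves the last inequality. $\square$

**Definition 2** *Let $f$ be a function from the cliques of $G$ to $[0,1]$. A vertex $u$ is exceptional for $f$ if*
$$\mathbb E[\varphi_uf(S)]<(1-2/q)\,\mathbb Ef(S)-\delta.$$

**Lemma 5** *For every such $f$, each part contains fewer than $s=q^r|W|$ exceptional vertices.*

PROOF. Suppose that $Y\subseteq V_i$ consists of $s$ exceptional vertices. Let $u$ be uniform in $Y$, let $c$ be uniform in $\mathbb F^r\setminus\{0\}$, and put
$$g_0(w)=|W|\cdot\Pr_{u,c}[U_uc=w].$$
Then $g_0$ has mean 1, and $\hat g_0(\xi)=\mathbb E_{u,c}\,\chi(-\xi^\top U_uc)$. For fixed $u$, the average over $c$ equals 1 if $U_u^\top\xi=0$, and equals $-1/(q^r-1)$ otherwise. Hence

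$$\hat g_0(\xi)\ge-\frac1{q^r-1}\quad\text{for all }\xi.\tag{12}$$

Let $X=\{0\}\cup\{w:g_0(w)>K\}$, so that $|X|\le2|W|/K$. Let $g$ equal $g_0$ outside $X$ and 0 on $X$. By Lemma 2, $X$ absorbs fewer than $|W|$ vertices of $Y$. Therefore
$$\mathbb E_w|g_0(w)-g(w)|=\Pr_{u,c}[U_uc\in X]\le\frac{|W|}s+\frac{q^{r/2}-1}{q^r-1}\le q^{-r}+q^{-r/2}.$$
This also bounds $|\hat g_0(\xi)-\hat g(\xi)|$ for every $\xi$. By (12), $g$ satisfies the hypotheses of Lemma 3.

Let $\bar\varphi$ be the average of $\varphi_u$ over $u\in Y$. Then
$$\bar\varphi=\mathbb E_z\big[g_0(B_iz)\mathbf 1_{B_iz\ne0}\big]\ge\mathbb E_z\,g(B_iz).$$
Thus $\bar\varphi\ge1-2/q$ outside an event of probability at most $\delta$. Since $\bar\varphi\ge0$ and $0\le f\le1$,
$$\mathbb E[\bar\varphi f(S)]\ge(1-2/q)\,\mathbb Ef(S)-\delta.$$
Averaging the inequality of Definition 2 over $Y$ gives the opposite strict inequality, a contradiction. $\square$

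### 3.4 Proof of Theorem 1

The first statement follows from Lemma 2 and (5). For the second, we may assume $R+1\le n^t$, since otherwise the bound exceeds the number of sets of size $t$. Then $(R+1)\delta\le1/q$ by (4).

Take the functions $f_m$ of Lemma 1. Call an independent set $I$ of size $t$ *covered* if, for some $m$, at least $j+1$ of its vertices are exceptional for $f_m$. Every independent set of size $t$ has one vertex in each part. By Lemma 5 and (5), the number of covered sets is at most
$$(R+1)\,2^ts^{j+1}n^{t-j-1}\le(R+1)\,Q^{3t^2}n^{t-j-1}\le(R+1)\,\Lambda\,n^{t-j-1}.$$

Put $\alpha=(1-\varepsilon)t/j$. It remains to show that $x(I)\le\alpha$ is not valid when $I$ is not covered. Suppose that it is. Single vertices are cliques, so $1\le\alpha\le t$. By Lemma 1,
$$\sigma:=\alpha-|S\cap I|=\sum_ma_mf_m(S),\qquad0\le a_m\le t.$$
We estimate $\sum_{u\in I}\mathbb E[\varphi_u\sigma]$ from both sides.

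For $u\in I$ we have $\sigma\le\alpha-1+\mathbf 1_{u\notin S}$. Lemma 4 gives

$$\sum_{u\in I}\mathbb E[\varphi_u\sigma]\le t\,(\alpha-1+1/q).\tag{13}$$

For each $m$, at least $t-j$ vertices of $I$ are not exceptional for $f_m$. Keep the terms of $t-j$ such vertices and drop the others, which are nonnegative. This gives
$$\sum_{u\in I}\mathbb E[\varphi_uf_m(S)]\ge(t-j)\big((1-2/q)\,\mathbb Ef_m(S)-\delta\big).$$
Multiply by $a_m$ and sum over $m$. Lemma 4 gives $\alpha-t/q\le\mathbb E\sigma\le t$, and we also have $\delta\sum_ma_m\le t/q$. Hence

$$\sum_{u\in I}\mathbb E[\varphi_u\sigma]\ge(t-j)(\alpha-4t/q).\tag{14}$$

Comparing (13) and (14) yields
$$j\alpha\ge t-5t^2/q>(1-\varepsilon)t,$$
which contradicts the definition of $\alpha$. $\square$

## 4 Polyhedral Consequences

### 4.1 The Trade-off between Size and Strength

Define the *gap* of a relaxation of $P_1(G)$ as the supremum, over nonzero nonnegative weight vectors, of its optimal value divided by that of the linear relaxation of the MIS formulation.

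**Theorem 2** *Fix integers $1\le j<t$ and a real number $0<\eta<1$.*

1. *For every $n$-vertex graph of independence number at most $t$, the clique polytope has a relaxation of size $O(n^j)$ and gap at most $t/j$.*
2. *There is $c>0$ such that, for all large $n$, some $n$-vertex graph of independence number $t$ has the following property. Every relaxation of its clique polytope of size at most $n^{j+1-\eta}$ has gap greater than $(1-n^{-c})\,t/j$. In fact, for all but a fraction $2n^{-\eta/3}$ of the independent sets $I$ of size $t$, the relaxation contains a point with $x(I)>(1-n^{-c})\,t/j$.*

PROOF.

1. Impose $x\ge0$, and $x(I')\le1$ for every independent set $I'$ with $|I'|\le j$. If $I$ is independent and $j<|I|\le t$, averaging over its $j$-element subsets gives $x(I)\le t/j$. So $(j/t)x$ satisfies (3) for every feasible $x$.

2. Apply Theorem 1 with $\varepsilon=n^{-c}$, where $c=\min\{1,(\eta/(3C))^3\}$. Then $\Lambda\le n^{\eta/3}$. The fraction of sets $I$ for which $x(I)\le(1-\varepsilon)t/j$ is valid is at most $(R+1)\Lambda^2n^{-j-1}\le2n^{-\eta/3}$. For any other $I$, take its incidence vector as the weight vector. The MIS formulation then has value 1. $\square$

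Thus, for a fixed non-integer $\beta$ with $1<\beta<t$, the best worst-case gap attainable with $n^\beta$ inequalities on these graphs tends to $t/\lfloor\beta\rfloor$.

When $t=2$, the MIS formulation and the edge formulation have the same relaxation within the unit cube. Theorem 2 then says that on the hard graphs, every relaxation of size $n^{2-\eta}$ allows $x_u+x_v>2-2n^{-c}$ for almost every nonadjacent pair. This includes the 1-plex formulation and every mixture of that size.

### 4.2 Bipartite Stable Set Polytopes

**Theorem 3** *For every large $n$ there is an $n$-vertex bipartite graph $H$ with*
$$\mathrm{xc}(\mathrm{STAB}(H))\ge n^2/\exp\!\big(O((\log n)^{2/3})\big).$$
*Consequently, the maximum of $\mathrm{xc}(\mathrm{STAB}(H))$ over $n$-vertex bipartite graphs is $n^{2-o(1)}$.*

PROOF. Apply Theorem 1 with $t=2$, $j=1$ and $\varepsilon=1/2$, and let $H=\bar G$. Then $H$ is bipartite and has at least $n^2/\Lambda$ edges. An exact formulation implies $x_u+x_v\le1$ for each of them, so $(R+1)\Lambda\ge n^2/\Lambda$. The edge formulation gives the upper bound $O(n^2)$. $\square$

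These polytopes have semidefinite descriptions with one matrix of order $n+1$ [Grötschel et al., 1988]. Linear and semidefinite extension complexity therefore differ nearly quadratically already for bipartite graphs.

Rectangle covering, the method of Aprile et al. [2017], cannot prove Theorem 3. The *rectangle covering number* of a slack matrix is the least number of positive submatrices that cover all its positive entries.

**Proposition 1** *For every $n$-vertex bipartite graph $H$, the slack matrix of $\mathrm{STAB}(H)$ has rectangle covering number $O(n^{3/2})$.*

PROOF. The rows $0\le x_v\le1$ need $2n$ rectangles. Each vertex set $Y$ gives a rectangle whose rows are the edges inside $Y$ and whose columns are the stable sets avoiding $Y$. Split the vertices into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$.

Let $uv$ be an edge disjoint from a stable set $S$, and let $L$ be the group of $v$. If $S\cap N_H(u)\cap L=\emptyset$, take $Y=\{u\}\cup(N_H(u)\cap L)$. Otherwise choose $w$ in this intersection and take $Y=\{v\}\cup N_H(w)$. In both cases $Y$ contains $u$ and $v$ and avoids $S$. Each case uses at most $n\lceil\sqrt n\rceil$ different sets. $\square$

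## 5 On the Maximum $k$-plex Problem

The branch-and-cut algorithm of Balasundaram et al. [2006] uses the inequalities $x(I)\le k$, which are valid for $P_k(G)$ whenever $I$ is independent. The lower bounds carry over to them.

**Theorem 4** *Fix $k\ge1$, and let $j,t,\eta,c$ be as in Theorem 2. For all large $n$ there is a graph $G'$ on $kn$ vertices with the following property. Every relaxation of $P_k(G')$ of size at most $n^{j+1-\eta}$ contains a point with*
$$x(I')>(1-n^{-c})\,kt/j$$
*for some independent set $I'$ of size $kt$.*

PROOF. Take $G$ from Theorem 2. Replace each vertex by $k$ pairwise nonadjacent copies, and join two copies when their originals are adjacent. The copies of a clique form a $k$-plex, since each is nonadjacent only to the other $k-1$ copies of its own original.

Given a relaxation of $P_k(G')$, add equations making the variables of the copies of each vertex equal. The result is a relaxation of $P_1(G)$ of the same size. It contains a point with $x(I)>(1-n^{-c})t/j$ for some independent set $I$ of size $t$. Let $I'$ consist of the copies of the vertices of $I$. $\square$

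For $t=2$ and $j=1$, the exponent is best possible for every fixed $k$. To see this, introduce a variable $y_{uv}$ for each nonadjacent pair and impose
$$y_{uv}\ge0,\qquad y_{uv}\ge x_u+x_v-1,\qquad\sum_{u\notin N[v]}y_{uv}\le(k-1)x_v.$$
These $O(n^2)$ inequalities hold for every $k$-plex, with $y_{uv}=x_ux_v$. Summing the last one over an independent set $I'$ of size $2k$ gives
$$(2k-1)\big(2x(I')-2k\big)\le(k-1)\,x(I'),$$
and so $x(I')\le4k/3$. By Theorem 4, size $n^{2-\eta}$ cannot guarantee a bound better than $(2-o(1))k$.

## 6 Conclusion and Future Work

For linear relaxations that do not depend on the weights, the compactness of the 1-plex formulation and the strength of the edge formulation cannot be combined on all graphs. On graphs of bounded independence number, listing the small independent set inequalities gives the best worst-case trade-off, up to lower-order terms. In particular, the worst-case exponent for bipartite stable set polytopes is 2.

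Several questions remain. A factor $\exp(O((\log n)^{2/3}))$ separates Theorem 3 from the upper bound $O(n^2/\log n)$. The graph is chosen at random only in Lemma 2, so an explicit family of maps with those two properties would give explicit hard instances. For $k\ge2$ and $j\ge2$, we do not know whether the exponents in Theorem 4 are optimal. Finally, our graphs are dense, and the corresponding trade-off for $k$-plexes in sparse social and biological networks remains to be determined.
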